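# Hierarchical Federated Learning with Pruned and Unpruned Clients: Beating the Masked-Gradient Error Floor Can Take Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence bound of Pervej, Jin and Dai for pruning-enabled hierarchical federated learning controls the squared norm of the average masked gradient. It contains a non-vanishing term $O(\delta\beta^2D^2)$, where $\delta$ is the pruning ratio, $\beta$ the smoothness constant and $D$ the weight bound. We ask how far any algorithm can lower this term, for smooth non-convex losses with weight decay and gradient divergence at most $\epsilon$.

Suppose that unpruned clients carry at least half of the aggregation weight and that the pruning ratios sum to at most $0.9$. The criterion then has an exact zero for every choice of masks. We identify a level $\Lambda$ such that stochastic gradient descent with dense gradients approaches $O(\Lambda)$, whereas getting below a small constant times $\Lambda$ takes $e^{\Omega(d)}$ queries in the worst case in dimension $d$. The lower bound allows exact dense gradients and freely chosen masks, and it holds even if a single weight is pruned. For $U$ equally weighted clients with mean ratio $\bar\delta$ and $\epsilon\ge\beta D$, the level is $\bar\delta\beta^2D^2/U$.

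For two equally weighted groups, one unpruned and one sharing a mask of ratio $0<\delta\le0.9$, we find the threshold up to constants for free, magnitude and fixed masks. It is $\delta\min\{\epsilon^2,\beta^2D^2\}$, $\min\{\epsilon^2,\delta\beta^2D^2\}$ and $\min\{\epsilon^2,\beta^2D^2\}$, respectively.

## I. Introduction

Federated learning (FL) fits a model $w\in\mathbb R^d$ to the losses of $U$ clients through the objective

$$f(w)=\sum_{u=1}^U\alpha_uf_u(w),\qquad \alpha_u>0,\quad\sum_u\alpha_u=1. \tag{1}$$

In a wireless network, some clients cannot train or upload all $d$ weights in time. Pervej, Jin and Dai [1] address this with pruning-enabled hierarchical FL (PHFL). Client $u$ applies its own binary mask $m_u$, which removes a fraction $\delta_u$ of the weights. Models are then averaged through virtual clusters (VCs), base stations and a central server.

Convergence in [1] is measured by the time average of

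$$\theta(w,m)=\|V(w,m)\|^2,\qquad V(w,m)=\sum_u\alpha_u\,m_u\odot\nabla f_u(w). \tag{2}$$

The zeros of $V$ are the models at which the clients' masked gradient steps cancel. For reliable links and ratios at most $\delta$, the bound stated in [1] is $O(1/\sqrt{UT})+O(\delta\beta^2D^2)$ after $T$ iterations. The second term is the *error floor*.

It is plausible that a better algorithm would remove this floor. Criterion (2) does not ask a client to control the coordinates that it has pruned. With one mask common to all clients, gradient descent on the retained coordinates drives it to zero. With unequal masks, however, $V(\cdot,m)$ need not be a gradient field. We show that its zeros can then be exponentially hard to approach, and we locate the accuracy at which this begins.

### A. Related Work

Lin *et al.* [2] obtained a floor of order $\delta\beta^2\|w\|^2$ for the unmasked gradient in dynamic pruning. Ren *et al.* [3] studied pruning errors in wireless FL, and Zhou *et al.* [4] treated client-specific masks. Jiang *et al.* [5] bounded the gradient on the retained coordinates under a common mask. Shulgin and Richtárik [6] exhibited an irreducible bias of subnetwork training on quadratics. These results concern particular algorithms. The attenuation of independent mask noise by the number of clients, which our upper bound uses, is a standard variance effect; see, for example, [7].

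Hirsch, Papadimitriou and Vavasis [8] proved exponential query bounds for Brouwer fixed points by hiding a long path in a vector field. Babichenko [9] treated randomized algorithms, and Rubinstein [10] obtained constant accuracy in the Euclidean norm by using well-separated path vertices. Related barriers are known for min-max optimization [11], [12] and performative prediction [13]. We use the hidden-path idea of [8], [10], together with the random-direction argument familiar from [14].

In those lower bounds, the instance specifies one vector field. Here the solver also chooses the masks, so one instance must be hard for all of the resulting fields at once. It must also give the correct dependence on the pruning ratios, down to $\delta=1/d$.

### B. Our Contributions

All results concern smooth losses with weight decay and bounded divergence, as defined in Section III-A.

- We prove an exponential query lower bound for criterion (2) when unpruned clients carry at least half of the weight. It covers every randomized algorithm and every mask rule (Theorem 1).
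- We match it up to universal constants when, in addition, the ratios sum to at most $0.9$ (Theorem 2 and Corollary 1). For equal weights and $\epsilon\ge\beta D$, the threshold is $\bar\delta\beta^2D^2/U$.
- For two equally weighted groups, one unpruned and one sharing a mask, we determine the thresholds for three mask rules (Theorem 3). With magnitude pruning and $\epsilon^2\ge\delta\beta^2D^2$, the threshold has exactly the order of the floor in [1].

Section II gives the model, Section III the general bounds, and Section IV the comparison of mask rules. Section V concludes. All proofs are in the supplementary materials, and none relies on the analysis in [1].

## II. System Model

### A. Network and Pruning Model

The weight $\alpha_u$ is the product of the aggregation weights on the path from client $u$ to the server. Its mask $m_u\in\{0,1\}^d$ vanishes on a set $S_u$ of exactly $\delta_ud$ coordinates. The ratios $\delta_u\in[0,0.9]$ are given; $0.9$ is the cap used in the experiments of [1]. A client is *unpruned* if $\delta_u=0$. We write $\mathbf 1_S$ for the indicator vector of a set $S$, and $\|\cdot\|$ for the Euclidean norm.

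### B. Algorithms

A *query* names a point $w$ and returns $f_u(w)$ and $\nabla f_u(w)$ for every client. An algorithm makes adaptive, possibly random queries and then outputs a model and masks of the prescribed sizes. Computation and communication are free.

This model can simulate any hierarchy, aggregation schedule or pattern of link failures. It also covers the look-ahead mask rule of [1]. Lower bounds on the output apply to time averages, because an algorithm may output a random iterate with its masks.

## III. PHFL: Limits of Convergence

### A. Assumptions

Given $\beta,D,\epsilon>0$, let $\mathcal F$ be the class of losses with the following properties.

1. Each $\nabla f_u$ is $\beta$-Lipschitz.
2. For all $w$, $\sum_u\alpha_u\|\nabla f_u(w)-\nabla f(w)\|^2\le\epsilon^2$.
3. For some $\mu\in(0,\beta]$, we have $\|\nabla f_u(w)-\mu w\|\le\mu D/2$ for all $u$ and $w$.

Assumption 2 follows from the four tier-wise divergence bounds of [1], with $\epsilon^2$ equal to their sum.

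Assumption 3 says that each loss is a Lipschitz function plus weight decay. It is an algorithm-independent form of the bounded-weight and bounded-gradient assumptions of [1]. Indeed, the ball of radius $D/2$ is preserved by masking, by averaging, and by exact gradient steps of size at most $1/\beta$. On that ball, $\|\nabla f_u\|\le\beta D$.

**Remark 1.** Suppose that unpruned clients have total weight at least $1/2$. For any masks,

$$\langle V(w,m),w\rangle\ge\tfrac\mu2\|w\|^2-\tfrac{\mu D}2\|w\|,$$

and the right side is zero when $\|w\|=D$. By Brouwer's theorem, $V(\cdot,m)$ has a zero of norm at most $D$. Since this field is $\beta$-Lipschitz, searching a net finds $\theta\le\tau^2$ with $(1+2\beta D/\tau)^d$ queries.

### B. Convergence Analysis

For a set $\mathcal A$ of pruning clients, define

$$\Lambda(\mathcal A)=\max\Big\{\sum_{u\in\mathcal A}\alpha_u^2\delta_u\Delta_u^2:\ 0\le\Delta_u\le\beta D,\ \ \sum_{u\in\mathcal A}\alpha_u\Delta_u^2\le\epsilon^2\Big\}. \tag{3}$$

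Write $\Lambda$ for its value on the set of all pruning clients.

**Theorem 1.** *There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let the unpruned clients have total weight at least $1/2$. Let $\mathcal A$ be any set of pruning clients with $\sum_{u\in\mathcal A}\delta_u\le0.9$. There is a distribution on $\mathcal F$ under which the output of every algorithm making at most $e^{cd}$ queries satisfies*

$$\Pr\big[\theta(w,m)<c\,\Lambda(\mathcal A)\big]\le e^{-cd}.$$

The proof uses two lemmas. The first is a hidden-path construction in the form that we need: a stationarity condition coupled to one scalar equation.

**Lemma 1.** *There are constants $c_0\in(0,1]$ and $C_0\ge1$ such that, for every large $n$, there is a random pair of smooth functions $\phi(s,z)$ and $h(s,z)$, with $s\in\mathbb R$ and $z=(t,x)\in\mathbb R\times\mathbb R^n$, having the following properties.*

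1. *Their gradients and Hessians have norm at most $C_0$.*
2. *If $|s|\ge2$, then $h=s$ and $\partial_s\phi=0$.*
3. *If $\|z\|\ge C_0$, then $\langle\nabla_z\phi,z\rangle\ge c_0\|z\|$.*
4. *If $\nabla_z\phi=0$, then $\|x\|_\infty\le C_0/\sqrt n$.*
5. *An algorithm making at most $e^{c_0n}$ value and gradient queries finds a point with $\|\nabla_z\phi\|+|h|<2c_0$ with probability at most $e^{-c_0n}$.*

The second lemma makes this problem independent of the choice of masks. Fix a unit vector $e\in\mathbb R^d$ and a matrix $E\in\mathbb R^{d\times(n+1)}$ whose columns are orthonormal and orthogonal to $e$. Let $\Pi$ project onto the orthogonal complement of $e$ and these columns. For $\lambda\in(0,1]$, call $\nu\in[0,1]^d$ *leaking* if

$$\|\nu\odot e\|\ge\lambda\qquad\text{and}\qquad\|\Pi(\nu\odot e)\|\ge\tfrac17\|\nu\odot e\|. \tag{4}$$

**Lemma 2.** *There are universal constants $C_1\ge K\ge1$ and $c_1\in(0,1]$ such that, for every large $n$ and all such $e,E,\lambda$, there is a random pair $\Phi,\Psi:\mathbb R^d\to\mathbb R$ with the following properties.*

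1. *For $|\ell|\le1$, the gradient of $\Phi+\ell\Psi$ is $C_1$-Lipschitz and is within $C_1$ of $Kw$ at every $w$. Also, $\|\nabla\Psi\|\le C_1$.*
2. *An algorithm making at most $e^{c_0n}$ value and gradient queries finds a point $w$ and a leaking $\nu$ with*
$$\|\nabla\Phi(w)-\nu\odot\nabla\Psi(w)\|<c_1\lambda$$
*with probability at most $e^{-c_0n}$.*

**Remark 2.** In the hard instance, the clients disagree along $e$, and their disagreement cancels in the unmasked average. Pruning leaks part of it into the range of $\Pi$. The algorithm controls the direction of this leak, but the losses respond only to the distance $\|\Pi w\|$. This distance plays the role of $s$ in Lemma 1, whichever weights are pruned.

The matching upper bound needs no condition on the unpruned clients or on the sum of the ratios.

**Theorem 2.** *Let the losses belong to $\mathcal F$. Suppose that each client supplies unbiased dense stochastic gradients of variance at most $\sigma^2$, using independent samples. With $T$ gradients per client, an algorithm attains*

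$$\mathbb E\,\theta\le22\Lambda+\frac{\beta^2D^2}{T}+30\beta D\sigma\sqrt{\frac{\sum_u\alpha_u^2}{T}}. \tag{5}$$

We call $\theta_\star$ a *threshold* if, for universal $c,C>0$ and all sufficiently large $d$, both of the following hold.

- On $\mathcal F$, $T$ queries suffice for $\mathbb E\theta\le C\theta_\star+C\beta^2D^2/T$.
- Under some distribution on $\mathcal F$, any algorithm making at most $e^{cd}$ queries attains $\theta<c\theta_\star$ with probability at most $e^{-cd}$.

Theorems 1 and 2 give the following.

**Corollary 1.** *If the unpruned clients have total weight at least $1/2$ and $\sum_u\delta_u\le0.9$, then $\Lambda$ is a threshold. For $\alpha_u=1/U$ and $\bar\delta=\sum_u\delta_u/U$,*

$$\Lambda=\frac{\bar\delta\beta^2D^2}{U}\quad\text{if }\epsilon\ge\beta D,\qquad\qquad\Lambda=\frac{\epsilon^2\max_u\delta_u}{U}\quad\text{if }\epsilon^2\le\frac{\beta^2D^2}{U}.$$

**Remark 3.** The resource allocation in [1] penalizes the mean pruning ratio. In the setting of Corollary 1, the mean determines the threshold for strongly heterogeneous data. For mildly heterogeneous data, the largest ratio determines it.

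**Remark 4.** For equal weights, (5) keeps the $1/\sqrt{UT}$ rate of [1] and divides its floor by $U$. The algorithm uses dense gradients and independent random masks. Its purpose is to certify that the lower bound is tight, and we claim no bandwidth saving for it.

## IV. Effect of the Mask Selection Rule

Clients that share a mask act as one client in (2). This happens, for example, when clients with the same ratio prune a common model by magnitude. Consider therefore two groups of weight $1/2$, such as two VCs of any size. Group 1 is unpruned, and group 2 shares one mask of ratio $\delta$.

**Theorem 3.** *Let $U=2$, $\alpha_1=\alpha_2=1/2$, $\delta_1=0$ and $\delta_2=\delta\in[1/d,0.9]$. The following are thresholds for the stated restrictions on the output mask.*

| Rule | Pruned coordinates | Threshold |
|---|---|---|
| Free | Any $\delta d$ coordinates | $\delta\min\{\epsilon^2,\beta^2D^2\}$ |
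| Magnitude | The $\delta d$ entries of the output model that are smallest in absolute value | $\min\{\epsilon^2,\delta\beta^2D^2\}$ |
| Fixed | A set prescribed before the instance is chosen | $\min\{\epsilon^2,\beta^2D^2\}$ |

*In each case, every hard instance has a permitted output with $\theta=0$ and $\|w\|\le D$.*

**Remark 5.** When $\epsilon\ge\beta D$, the first row rules out any dimension-free convergence bound with a floor of smaller order than $\delta\beta^2D^2$ for these two groups, whatever the mask rule. Under magnitude pruning, the same conclusion holds as soon as $\epsilon\ge\sqrt\delta\,\beta D$. With a fixed mask, pruning one weight is as harmful, up to a constant, as pruning 90% of the model.

## V. Conclusion

When unpruned clients carry at least half of the weight, the masked-gradient criterion has exact zeros, but approaching them can take exponentially many queries. We determined the threshold when the ratios sum to at most $0.9$, and for three mask rules in the two-group setting. The bounds are worst-case, and the constants are not optimized.

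Two cases remain open. The first is that of individually chosen masks whose ratios have a large sum. If half of $U$ equally weighted clients prune at a constant ratio and $\epsilon\ge\beta D$, our bounds are of orders $\beta^2D^2/U^2$ and $\beta^2D^2/U$. The second is the case where every client prunes. Some disparity in the ratios is needed there, since equal ratios permit a common mask and a zero floor.

# Supplementary Materials

**Additional notation.** The letters $c$ and $C$ denote positive universal constants that may change from line to line. Hessians are measured in operator norm.

## Appendix A. Proof of Theorem 1

Take $n=\lfloor d/40\rfloor-1$.

**From Lemma 2 to client losses.** Let $\ell_u\in[-1,1]$ satisfy $\sum_u\alpha_u\ell_u=0$, and let $w^0\in\mathbb R^d$. Define

$$f_u(w)=\frac{\beta R^2}{C_1}(\Phi+\ell_u\Psi)\Big(\frac wR-w^0\Big),\qquad R=\frac{D}{2(C_1/K+\|w^0\|)}\le\frac D2. \tag{6}$$

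These losses satisfy Assumption 1. With $\mu=\beta K/C_1$, Lemma 2 gives

$$\|\nabla f_u(w)-\mu w\|\le\frac{\beta R}{C_1}\big(C_1+K\|w^0\|\big)=\frac{\mu D}2,$$

which is Assumption 3. Assumption 2 holds provided that

$$\beta^2R^2\sum_u\alpha_u\ell_u^2\le\epsilon^2. \tag{7}$$

For any masks, put

$$\bar m=\sum_u\alpha_um_u,\qquad\nu=\frac{\sum_u\alpha_u\ell_u\mathbf 1_{S_u}}{\bar m},$$

where the division is entrywise. The entries of $\bar m$ lie in $[1/2,1]$. Since $\sum_u\alpha_u\ell_u=0$,

$$V(w,m)=\frac{\beta R}{C_1}\,\bar m\odot(\nabla\Phi-\nu\odot\nabla\Psi),$$

with the gradients evaluated at $w/R-w^0$. Consequently,

$$\sqrt{\theta(w,m)}\ge\frac{\beta R}{2C_1}\,\|\nabla\Phi-\nu\odot\nabla\Psi\|. \tag{8}$$

One query to $(\Phi,\Psi)$ answers one query to the losses.

**Choice of the coefficients.** We may assume $\Lambda(\mathcal A)>0$. Let $(\Delta_u)$ attain (3), and let $\pi\ge1/2$ be the total unpruned weight. Set $w^0=0$ and

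$$\ell_u=\begin{cases}\Delta_u/(\beta D),&u\in\mathcal A,\\ -\pi^{-1}\sum_{v\in\mathcal A}\alpha_v\Delta_v/(\beta D),&u\text{ unpruned},\\ 0,&\text{otherwise.}\end{cases}$$

Then $|\ell_u|\le1$ and $\sum_u\alpha_u\ell_u=0$. By Cauchy–Schwarz, the unpruned clients contribute at most $\sum_{u\in\mathcal A}\alpha_u\ell_u^2$ to $\sum_u\alpha_u\ell_u^2$. The total is therefore at most $2\epsilon^2/(\beta D)^2$, and (7) holds.

In Lemma 2, take $\lambda=\sqrt{\Lambda(\mathcal A)}/(\beta D)\le1$ and $e=\mathbf 1/\sqrt d$. Let the columns of $E$ be $(\mathbf 1_{\{2i-1\}}-\mathbf 1_{\{2i\}})/\sqrt2$ for $1\le i\le n+1$.

**Every choice of masks leaks.** The numerator of $\nu$ has entries in $[0,1/2]$, so $\nu\in[0,1]^d$. Put $b=\nu\odot e$. All nonzero summands in that numerator are nonnegative, so

$$\|b\|^2\ge\sum_{u\in\mathcal A}\alpha_u^2\ell_u^2\delta_u=\lambda^2.$$

Since $b\ge0$,

$$\|E^\top b\|^2=\tfrac12\sum_i(b_{2i-1}-b_{2i})^2\le\tfrac12\|b\|^2.$$

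The support of $b$ has at most $0.9d$ coordinates, and the columns of $E$ use at most $0.05d$. On each of the remaining coordinates, of which there are at least $0.05d$, the vector $\Pi b$ equals $-\langle b,e\rangle/\sqrt d$. Hence $\langle b,e\rangle^2\le20\|\Pi b\|^2$, and

$$\tfrac12\|b\|^2\le\langle b,e\rangle^2+\|\Pi b\|^2\le21\|\Pi b\|^2.$$

This proves (4), because $\sqrt{42}<7$.

By Lemma 2 and (8), except with probability $e^{-c_0n}$,

$$\theta\ge\Big(\frac{\beta Rc_1\lambda}{2C_1}\Big)^2=\Big(\frac{Kc_1}{4C_1^2}\Big)^2\Lambda(\mathcal A).\qquad\blacksquare$$

## Appendix B. Proof of Lemma 1

Let $\omega(r)=\exp(1-1/(1-r^2))$ for $|r|<1$, and let $\omega(r)=0$ otherwise. Thus $\omega(0)=1$ and $(\log\omega)'(r)=-2r/(1-r^2)^2$ on $(-1,1)$.

**Step 1: a long random curve.** Let $M=\lceil e^{c'n}\rceil$ for a small constant $c'>0$. Put $v_0=\mathbf 1/\sqrt n$, and draw $v_1,\dots,v_M$ independently and uniformly from $\{\pm1/\sqrt n\}^n$. For fixed $x$ and $j\ge1$, Hoeffding's inequality gives

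$$\Pr\big[\langle v_j,x\rangle>\tau\|x\|\big]\le e^{-n\tau^2/2}. \tag{9}$$

Let $\mathcal E$ be the event that $|\langle v_i,v_j\rangle|\le1/10$ for all $i\ne j$. For small $c'$ and large $n$, it has probability at least $1/2$. Our distribution is conditioned on $\mathcal E$.

Let $B(r)=\exp(r)\,\omega(r)$, so that $B(0)=B'(0)=1$. Fix a smooth function $B_0$ with $B_0=B$ on $[0,\infty)$, $B_0'>0$ on $[-3,0]$, and $B_0(-1)=0$. Define

$$\gamma(r)=B_0(r)v_0+\sum_{j=1}^MB(r-j)v_j,\qquad-3\le r\le M.$$

This curve is straight for $r\le0$, and $\gamma(-1)=0$. On $[i,i+1]$ with $i\ge0$, only $v_i$ and $v_{i+1}$ occur. Thus $\gamma$ and its first three derivatives are bounded by $C$. We claim that

$$\|\gamma(r)-\gamma(r')\|\ge c\min\{1,|r-r'|\}. \tag{10}$$

Let $\Gamma(r)\in\mathbb R^{M+1}$ be the coefficient vector of $\gamma(r)$. Its derivative is nonzero on $[-3,0]$ and at the nonnegative integers. On $(i,i+1)$, the ratio $B(r-i-1)/B(r-i)$ has a positive logarithmic derivative. Moreover, the support of $\Gamma(r)$ identifies the piece of the curve. So $\Gamma$ is injective with nonvanishing derivative.

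For $|r-r'|\le5$, compactness gives (10) for $\Gamma$. The constant is independent of $M$ because the pieces repeat under a shift of indices. For $|r-r'|>5$, the supports are disjoint and the later vector has norm at least $c$. Finally, $\Gamma(r)-\Gamma(r')$ has at most four nonzero entries, and on $\mathcal E$ the Gram matrix of any four $v_j$ has eigenvalues at least $0.7$. This proves (10). In particular, $\|\gamma'\|\ge c$.

**Step 2: coordinates around the curve.** Let $\varrho\in(0,1)$ be a small constant. If $x$ is within $2\varrho$ of both $\gamma(r)$ and $\gamma(r')$, then $|r-r'|\le C\varrho$ by (10). Between these parameters, $\frac12\|x-\gamma(\cdot)\|^2$ has second derivative

$$\|\gamma'\|^2-\langle x-\gamma,\gamma''\rangle\ge c.$$

Hence every $x$ at distance less than $2\varrho$ from the curve has a unique nearest parameter $r=r(x)$. Put $x_\perp=x-\gamma(r)$. Where $-3<r<M$, the implicit function theorem shows that $r$ is smooth and

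$$x_\perp\perp\gamma'(r),\qquad\nabla r=\frac{\gamma'}{\|\gamma'\|^2-\langle x_\perp,\gamma''\rangle},\qquad\nabla\|x_\perp\|^2=2x_\perp. \tag{11}$$

The first two derivatives of $r$ and $\|x_\perp\|^2$ are bounded by $C$, and $\|\nabla r\|\ge c$. Define the tube

$$\mathcal T=\{x:\ \|x_\perp\|<\varrho,\ -3<r(x)<M\}.$$

We take $\varrho$ small enough for two further properties. First, the ball $\|x\|<\varrho$ lies in $\mathcal T$ and has $r(x)\in(-2,0)$. Second, for a constant $c_2>0$ and every integer $0\le i<M$,

$$\operatorname{dist}\big(x,\gamma([i,i+1])\big)<2\varrho\ \Longrightarrow\ \langle x,v_j\rangle>c_2\|x\|\ \text{ for some }j\in\{i,i+1\}. \tag{12}$$

For (12), choose the index with the larger coefficient in the nearby point $\gamma(r)$. That coefficient is at least $\min_{|r'|\le1/2}B(r')$, and $\langle\gamma(r),v_j\rangle$ is at least $0.9$ times it. Also, $\|x\|\le C$.

**Step 3: the functions.** Put $\Omega(x)=\omega(\|x\|/\varrho)$. Where $\Omega>0$, we have $\nabla\Omega(x)=-\varkappa(x)\Omega(x)x$ with $\varkappa\ge1$. Fix $r_-\in(-2,-1)$ such that $\Omega(\gamma(r))\ge1/2$ on $[r_-,-1]$. Choose smooth functions as follows, with derivative bounds independent of $n$.

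- $A(r)\in[0,1]$ vanishes outside $(-2,M-1)$ and equals $1$ on $[-1,M-2]$. It is nondecreasing on $[-3,-1]$, with $A(r_-)=1/2$ and $A'\ge A$ on $[-3,r_-]$. On $(-2,r_-]$, a multiple of $\exp(r-1/(r+2))$ will do.
- $\vartheta(r)=0$ for $r\le0$, and $\vartheta(r)=r$ for $r\ge1$.
- $k(t)\ge0$ is supported in $[-3,0]$, with $k'\ge0$ for $t\le-1/2$ and $k'\ge2$ on $[-2,-1/2]$.
- $\chi(s,t)$ equals $1$ on $[-1,1]^2$ and vanishes outside $(-2,2)^2$.

Let $q(0)=0$ and $q'(r)=(\sin\vartheta(r),\cos\vartheta(r))$. Then $\|q\|\le3$ on $[-3,M]$. With $\zeta=(s,t)$, put

$$G(s,t,r)=N\omega(s)\omega(t)\exp\big(5t+\langle\zeta,q(r)\rangle\big).$$

Choose the constant $N$ so that $G(0,t,r)\ge6+2\|k'\|_\infty$ for all $t\in[-1/2,0]$ and all $r$. Note that

$$\partial_rG=G\cdot(s\sin\vartheta+t\cos\vartheta),\qquad\qquad\partial_tG\ge G\quad\text{for }t\le0. \tag{13}$$

For a small constant $\iota\in(0,1)$, fixed below, define

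$$\begin{aligned}
H&=A(r)\,\Omega(x_\perp)\,G(s,t,r),\\
\phi&=\sqrt{1+(t+2)^2}+\iota\sqrt{1+\|x\|^2}-\Omega(x)\omega(s)k(t)-H,\\
h&=s+A(r)\,\Omega(x_\perp)\,\chi(s,t)\,(s\cos\vartheta-t\sin\vartheta-s).
\end{aligned}$$

The terms containing $A(r)\Omega(x_\perp)$ are set to zero outside $\mathcal T$. They are smooth, since their supports are compact subsets of the region where (11) holds.

Properties 1 and 2 follow from the formulas. For large $\|z\|$, only the first two terms of $\phi$ remain. Their convexity gives $\langle\nabla_z\phi,z\rangle\ge\iota\|z\|-6$, which proves property 3.

For property 4, note that $\nabla_x\phi\ne0$ outside $\mathcal T$. Inside $\mathcal T$,

$$\nabla_x\phi=a_1x+a_2(x-\gamma(r))+a_3\gamma'(r),\qquad a_1>0,\quad a_2\ge0.$$

At a zero, $x$ lies in the span of $\gamma(r)$ and $\gamma'(r)$, and hence in the span of two consecutive $v_j$. Its norm is at most $C$, so near-orthogonality bounds the two coefficients. This gives $\|x\|_\infty\le C/\sqrt n$.

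For property 5, we use the following statement, which is proved at the end of this appendix. Call $\|\nabla_z\phi\|+|h|$ the *residual*.

**Lemma 3.** *For a suitable constant $\iota$, the residual is at least a universal $c>0$ whenever $\operatorname{dist}(x,\gamma([M-2,M]))\ge\varrho$.*

**Step 4: the end of the curve is hidden.** Fix the algorithm's random seed. Suppose that it makes $M-3$ queries, and regard its output as query number $M-2$. Call query $i$ *lucky* if its $x$-part satisfies $\langle x,v_j\rangle>c_2\|x\|$ for some $j\ge i$.

By (12), a query $i$ that is not lucky is at distance at least $2\varrho$ from $\gamma([i,M])$. On $\mathcal E$, its answer is therefore a function of the query and $v_0,\dots,v_i$ alone. Consider an auxiliary run in which query $i$ is always answered by this function, extended arbitrarily to all other inputs.

In the auxiliary run, query $i$ depends only on $v_0,\dots,v_{i-1}$. Under the unconditioned distribution, (9) shows that some query is lucky with probability at most $M^2e^{-c_2^2n/2}$. If $\mathcal E$ holds and no auxiliary query is lucky, the two runs coincide by induction, and Lemma 3 applies to the output.

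Conditioning on $\mathcal E$ at most doubles the probability of a lucky query. Taking $c'$ and then $c_0$ small enough proves property 5. $\blacksquare$

### Missing Proof of Lemma 3

Three cases cover all points in the statement.

**Case (a): $x\notin\mathcal T$, or $x\in\mathcal T$ with $r\ge0$ and $t\le-1$.** Here $\|x\|\ge\varrho$. The last two terms of $\phi$ vanish together with their gradients. Hence $\|\nabla_x\phi\|\ge\iota\varrho/2$.

**Case (b): $x\in\mathcal T$, with either $0\le r\le M-2$ and $t\ge-1$, or $-1\le r\le0$ and $t\ge0$.** Here $A=1$ and $A'=0$, and the third term of $\phi$ vanishes with its gradient. Suppose that the residual is at most $\tau$, where $\iota\le\tau\le1/5$. The constants in this case do not depend on $\iota$ or $\tau$.

The first term of $\phi$ has derivative at least $1/\sqrt2$, so $\partial_tH\ge1/2$. A nonnegative function with bounded second derivative satisfies $(\partial_tH)^2\le CH$. Thus $H\ge c$, and in particular $\zeta\in(-1,1)^2$.

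By (11) and (13),

$$\nabla_xH=H\big[(s\sin\vartheta+t\cos\vartheta)\nabla r-\varkappa(x_\perp)x_\perp\big].$$

The two vectors in the bracket are orthogonal, and $\|\nabla_xH\|\le\tau+\iota\le2\tau$. Therefore

$$|s\sin\vartheta+t\cos\vartheta|+\|x_\perp\|\le C\tau.$$

Since $\chi=1$ and $1-\Omega(x_\perp)\le C\tau$, the bound $|h|\le\tau$ also gives $|s\cos\vartheta-t\sin\vartheta|\le C\tau$. These two expressions in $s,t$ are the coordinates of a rotation of $\zeta$, so $\|\zeta\|\le C\tau$. It follows that

$$\partial_tH\ge\partial_tG(0,0,r)-C\tau\ge6-C\tau,\qquad\text{so}\qquad\partial_t\phi\le-5+C\tau.$$

This contradicts $|\partial_t\phi|\le\tau$ when $\tau$ is a sufficiently small constant $\tau_0$. We fix $\iota=\tau_0$.

**Case (c): $x\in\mathcal T$ with $r\le0$.** Here $h=s$ and $x=B_0(r)v_0+x_\perp$, with $x_\perp\perp v_0$. The residual is given by a continuous function of

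$$(s,t,r,\|x_\perp\|)\in\mathbb R^2\times[-3,0]\times[0,\varrho],$$

and this function depends neither on $n$ nor on the random vectors. It is at least $1/2$ if $|s|\ge1$ or $|t|\ge3$. By compactness, it suffices to show that it has no zero.

At a zero, $s=0$. The component of $\nabla_x\phi$ orthogonal to $v_0$ is a positive multiple of $x_\perp$, so $x_\perp=0$. The derivatives of $\phi(0,t,\gamma(r))$ in $t$ and $r$ are

$$P=\frac{t+2}{\sqrt{1+(t+2)^2}}-\Omega(\gamma(r))k'(t)-A\,\partial_tG,\qquad Q=a_0B_0(r)-G\cdot(A'+At),$$

where $a_0>0$ depends on the point. We show that they cannot both vanish.

- **For $r\le r_-$:** we have $B_0(r)<0$. Also $G\cdot(A'+At)\ge GA(1+t)\ge0$, because $G=0$ for $t\le-1$. Hence $Q<0$.
- **For $r_-\le r\le-1$ and $t>0$:** if $t\ge1$, then $P>0$. If $0<t<1$, then $Q\le-GAt<0$.
- **For $r_-\le r\le-1$ and $t\le0$:** we have $P<0$. If $t<-2$, its first term is negative and the others are nonpositive. If $-2\le t\le-1/2$, then $\Omega k'\ge1$ and $\partial_tG\ge0$. If $-1/2\le t\le0$, then $A\,\partial_tG\ge G/2\ge3+\|k'\|_\infty$.
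- **For $-1<r\le0$:** we have $B_0(r)>0$ and $A'=0$. If $t\le0$, then $Q>0$. If $t\ge0$, Case (b) applies. $\blacksquare$

## Appendix C. Proof of Lemma 2

Draw $(\phi,h)$ from Lemma 1. Decompose $w=ae+Ez+y$ with $y=\Pi w$, and put

$$L=100C_0/c_0,\qquad s=\|y\|/L-3.$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Let $g(w)=\psi(h(s,z)/c_0)$. By property 2 of Lemma 1, $g=1$ when $\|y\|\le L$, and $g=0$ when $\|y\|\ge5L$.

On $\|y\|\le L$, neither $g$ nor $\phi(s,z)$ depends on $y$. Both are therefore smooth in $w$, with universally bounded first and second derivatives. Let $C_g\ge1$ be a universal bound on $\|\nabla g\|$, and put $K=101C_g$. Define

$$\begin{aligned}
\Psi&=g\sin a,\\
\Phi&=\frac K2\Big[a^2+(\|z\|-C_0)_+^2+(\|y\|-5L)_+^2\Big]+\lambda\Big[\phi(s,z)+4C_0\sqrt{1+\|y\|^2/L^2}\Big].
\end{aligned}$$

The first bracket is the squared distance to a bounded convex set. Its contribution to $\nabla\Phi$ is $K$-Lipschitz and stays within a constant of $Kw$. All other terms have bounded first and second derivatives. This proves part 1.

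For part 2, we record three consequences of the definition.

1. We have $\langle e,\nabla\Phi\rangle=Ka$.
2. The vector $\Pi\nabla\Phi$ is parallel to $y$. Since $|\partial_s\phi|\le C_0$, its norm is at least $\lambda/L$ when $\|y\|\ge L$, and at most $5C_0\lambda/L$ when $\|y\|\le5L$.
3. If $\|z\|\ge C_0$, then $\|E^\top\nabla\Phi\|\ge c_0\lambda$ by property 3 of Lemma 1. Otherwise, $E^\top\nabla\Phi=\lambda\nabla_z\phi$.

Set $c_1=1/(4L)$ and $\tau=c_1\lambda$. Let $\nu$ be leaking, put $b=\nu\odot e$, and suppose that

$$\nabla\Phi-\nu\odot\nabla\Psi=\nabla\Phi-(g\cos a)\,b-(\sin a)\,\nu\odot\nabla g$$

has norm less than $\tau$. We show that $(s,z)$ has residual less than $2c_0$.

Write $F=g\,|\cos a|\,\|b\|\le1$. The component along $e$ gives $K|a|\le\tau+F+C_g|a|$. Hence $C_g|a|\le(\tau+F)/100$. In particular, $|a|\le1/50$ and

$$\|\nabla\Phi-(g\cos a)\,b\|\le1.01\tau+F/100. \tag{14}$$

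If $g=0$, then $F=0$ and $\|y\|\ge L$. Fact 2 and (14) would give $\lambda/L\le1.01\tau$, which is false. So $g>0$, and therefore $\|y\|\le5L$.

Applying $\Pi$ in (14), and using (4) and fact 2, gives

$$F/7\le5C_0\lambda/L+1.01\tau+F/100.$$

Consequently,

$$F\le48C_0\lambda/L<\lambda/2,\qquad\qquad\|\nabla\Phi\|\le1.01(F+\tau)<c_0\lambda.$$

The second inequality and fact 3 imply $\|\nabla_z\phi\|<c_0$. The first implies $g<1$, since $\|b\|\ge\lambda$ and $\cos a>1/2$. Thus $0<g<1$, which forces $|h|<c_0$.

A query to $(\Phi,\Psi)$ is answered by one query to $(\phi,h)$, and $(s,z)$ is a known function of $w$. Property 5 of Lemma 1 completes the proof. $\blacksquare$

## Appendix D. Proof of Theorem 2

Define

$$\tilde\alpha_u=\frac{\alpha_u(1-\delta_u)}{\sum_v\alpha_v(1-\delta_v)}\le10\alpha_u,\qquad\tilde f=\sum_u\tilde\alpha_uf_u.$$

The function $\tilde f$ is $\beta$-smooth. Assumption 3 gives

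$$\tilde f(w)-\tilde f(0)\ge\tfrac\mu2\|w\|^2-\tfrac{\mu D}2\|w\|\ge-\beta D^2/8.$$

The reweighted stochastic gradient has variance at most $\tilde\sigma^2=100\sigma^2\sum_u\alpha_u^2$. Run $T$ steps of stochastic gradient descent on $\tilde f$ from $0$, with $\eta=\min\{1/\beta,\,D/(2\tilde\sigma\sqrt T)\}$. As in [15], smoothness gives

$$\mathbb E\tilde f(w_{i+1})\le\mathbb E\tilde f(w_i)-\tfrac\eta2\,\mathbb E\|\nabla\tilde f(w_i)\|^2+\tfrac{\beta\eta^2}2\tilde\sigma^2.$$

For $\hat w$ uniform among $w_0,\dots,w_{T-1}$, summing yields

$$\mathbb E\|\nabla\tilde f(\hat w)\|^2\le\frac{\beta D^2}{4\eta T}+\beta\eta\tilde\sigma^2\le\frac{\beta^2D^2}{4T}+\frac{\beta D\tilde\sigma}{\sqrt T}. \tag{15}$$

Output $\hat w$ with independent, uniformly random masks of the prescribed sizes. With all gradients evaluated at $\hat w$, put $\Delta_u=\|\nabla f_u-\nabla\tilde f\|$. Averaging over the masks gives

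$$\begin{aligned}
\mathbb E_m\theta&=\Big\|\sum_u\alpha_u(1-\delta_u)\nabla f_u\Big\|^2+\sum_u\alpha_u^2\delta_u(1-\delta_u)\|\nabla f_u\|^2\\
&\le3\|\nabla\tilde f\|^2+2\sum_u\alpha_u^2\delta_u\Delta_u^2.
\end{aligned}$$

Assumption 3 gives $\Delta_u\le\beta D$. By Jensen's inequality and $\tilde\alpha_u\le10\alpha_u$, we have $\|\nabla\tilde f-\nabla f\|^2\le10\epsilon^2$. Therefore

$$\sum_u\alpha_u\Delta_u^2=\sum_u\alpha_u\|\nabla f_u-\nabla f\|^2+\|\nabla f-\nabla\tilde f\|^2\le11\epsilon^2.$$

The numbers $\Delta_u/\sqrt{11}$ are feasible in (3), so $\mathbb E_m\theta\le3\|\nabla\tilde f\|^2+22\Lambda$. Together with (15), this proves (5). $\blacksquare$

## Appendix E. Proof of Theorem 3

For free masks, apply Corollary 1 with $\Lambda=\frac\delta4\min\{2\epsilon^2,\beta^2D^2\}$. For free and fixed masks, Remark 1 supplies the exact zero. Below, $p=\delta d$, and $S$ denotes the pruned set.

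### Upper Bounds for Fixed and Magnitude Masks

Gradient descent on $f$ from $0$, with step $1/\beta$, finds in $T$ queries a point $\hat w$ with

$$\|\hat w\|\le D/2,\qquad\|\nabla f(\hat w)\|^2\le\beta^2D^2/(4T).$$

We have $V=\nabla f-\frac12\mathbf 1_S\odot\nabla f_2$ and $\|\nabla f_2-\nabla f\|\le\min\{\epsilon,\beta D\}$. Hence, for every mask,

$$\theta(\hat w,m)\le C\beta^2D^2/T+C\min\{\epsilon^2,\beta^2D^2\}.$$

This proves the fixed-mask bound. It also proves the magnitude bound when $\epsilon^2\le\delta\beta^2D^2$.

Otherwise, perturb $\hat w$ by an arbitrarily small amount so that no entry is zero. Choose $S$ uniformly and output $w=\hat w-\mathbf 1_S\odot\hat w$. Its magnitude mask prunes exactly $S$. Since $V(\cdot,m)$ is $\beta$-Lipschitz,

$$\|V(w,m)\|\le\|\nabla f(\hat w)\|+\|\mathbf 1_S\odot\nabla f_2(\hat w)\|+\beta\|\mathbf 1_S\odot\hat w\|.$$

Each of the last two terms has mean square at most $C\delta\beta^2D^2$.

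### Lower Bounds for Fixed and Magnitude Masks

Take $n=\lfloor d/40\rfloor-1$, so that $n\ge d/50$ for large $d$. Choose disjoint coordinate sets $I,J,J',J''$ with $|I|=p$ and the other three of size $n$. For a fixed mask, let $I$ be the prescribed set. Put

$$e=\frac1{\sqrt2}\Big(\frac{\mathbf 1_I}{\sqrt p}+\frac{\mathbf 1_J}{\sqrt n}\Big),\qquad e'=\frac1{\sqrt2}\Big(\frac{\mathbf 1_I}{\sqrt p}-\frac{\mathbf 1_J}{\sqrt n}\Big).$$

Let $E$ map $(t,x)$ to $t\mathbf 1_{J'}/\sqrt n$ plus a copy of $x$ on $J''$. Then $e'$ is a unit vector in the range of $\Pi$.

Use the losses (6), with $w^0$ specified below and

$$\ell_2=-\ell_1=\ell=\min\{1,\epsilon/(\beta R)\},\qquad\lambda=\ell/4.$$

Condition (7) holds, and $\nu=\ell\mathbf 1_S$. If $|I\setminus S|\le p/1000$, then

$$\langle\nu\odot e,e'\rangle=\frac\ell2\Big(\frac{|S\cap I|}p-\frac{|S\cap J|}n\Big)\ge\frac\ell4.$$

Since $\|\nu\odot e\|\le\ell$, every such $\nu$ is leaking. For these masks, Lemma 2 and (8) show that an algorithm making at most $e^{c_0n}$ queries attains

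$$\sqrt\theta<\frac{c_1}{8C_1}\min\{\beta R,\epsilon\} \tag{16}$$

with probability at most $e^{-c_0n}$.

For the fixed mask, take $w^0=0$. Then $S=I$ and $R\ge cD$, which proves the claim.

For magnitude masks, take $w^0=K'\mathbf 1_{I^c}/\sqrt p$, where $K'$ is a large universal constant. Then $\|w^0\|\le K'/\sqrt\delta$, so $R\ge c\sqrt\delta D$. It remains to check that (16) forces $|I\setminus S|\le p/1000$.

Write $v=w/R-w^0$. By Lemma 2,

$$\|\nabla\Phi(v)-\nu\odot\nabla\Psi(v)-Kv\|\le2C_1. \tag{17}$$

Thus (8) and (16) imply $\|v\|\le R_0:=(2C_1+1)/K$.

Pair the elements of $I\setminus S$ with those of $S\setminus I$. For each pair $(i,j)$, the magnitude rule gives $|v_i|\ge|K'/\sqrt p+v_j|$, however ties are broken. Hence $v_i^2+v_j^2\ge K'^2/(2p)$. Summing over the pairs gives

$$|I\setminus S|\le2R_0^2p/K'^2\le p/1000$$

for large $K'$. This proves the magnitude lower bound.

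### An Exact Zero under Magnitude Pruning

The field $\nabla\Phi-\ell\mathbf 1_I\odot\nabla\Psi$ maps the span of $e$, $e'$ and the columns of $E$ into itself. By (17) and Brouwer's theorem, it has a zero $v^*$ in that subspace with $\|v^*\|\le2C_1/K$.

The columns of $E$ vanish on $I$, so $E^\top\nabla\Phi(v^*)=0$. Fact 3 of Appendix C gives $\nabla_z\phi=0$. By property 4 of Lemma 1, the entries of $v^*$ on $J''$ are at most $C_0/\sqrt n$ in absolute value.

On each of $I$, $J$ and $J'$, the vector $v^*$ is constant, and it vanishes outside the four sets. Since $p\le50n$, it follows that $\|v^*\|_\infty\le C/\sqrt p$, with $C$ independent of $K'$.

For $K'>2C$, the $p$ smallest entries of $w^*=R(w^0+v^*)$ in absolute value are therefore exactly those in $I$. Hence $\theta=0$ at $w^*$ with its magnitude mask, and

$$\|w^*\|\le R\big(\|w^0\|+2C_1/K\big)\le D.\qquad\blacksquare$$
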